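# The Sample Complexity of Impurity Importance in Random Forests with Binary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random forests rank features by accumulated impurity reduction. We determine the exponent of the sample size that this ranking needs, for Breiman's algorithm with greedy splits, bootstrap and feature subsampling. There are $p$ independent uniform binary features and a noisy binary label, whose mean is an arbitrary fixed function of finitely many features. The sample size and mtry grow polynomially in $p$, with mtry at most $p/2$, and the forest is infinite.

For tree depths between $\log\log p$ and a small multiple of $\log p$, we give an explicit exponent $\nu^*$. The ranking recovers the active set above $n=p^{\nu^*}$ and fails below it. For a pure interaction of order $s$ under the standard bootstrap, $\nu^*=s-1$ when mtry is $\sqrt p$, and $\nu^*=s-4+2\sqrt2$ when mtry is $p/3$. For pure pairwise interactions and mtry proportional to $p$, the same threshold holds for fully grown trees. At mtry $=p/3$ it is $p^{2\sqrt2-2}\approx p^{0.83}$.

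## 1 Introduction

One reason to rank features with a forest, rather than one at a time, is the hope of finding features that act only through interactions. The usual score adds up the impurity reductions of all splits on a feature. It is known as mean decrease in impurity, or TREEWEIGHT.

Kazemitabar, Amini, Bloniarz and Talwalkar [2] started the high-dimensional theory of such scores. They analyzed DSTUMP, a root-only version, in additive models. In their simulations TREEWEIGHT did best when interactions were present, and they left its analysis open.

We carry out this analysis for binary features and labels. Theorem 1 gives the exact sample exponent for every fixed sparse model, for forests of limited depth. Theorem 2 removes the depth limit for pure pairwise interactions when mtry is proportional to $p$. Neither result uses sample splitting or a modified splitting rule.

The threshold compares two rare events. An active feature earns importance when a branch happens to split first on its interaction partners. An inactive feature earns importance when its accidental correlation with the label wins the root in unusually many bootstrap samples. We compute the exponent of each frequency, conditionally on the data.

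## 2 Related Work

The stump guarantees of [2] were sharpened by Klusowski and Tian [3] and by Banihashem, Hajiaghayi and Springer [4]. A stump cannot detect a feature that is marginally independent of the label.

For multi-level trees, Louppe et al. [5] and Soonaye, Pinot and Scornet [9] study population importances. Scornet [6] identifies the limit for truncated trees in additive models of fixed dimension. Li et al. [7] bound the total importance of inactive features in terms of depth and leaf size. Durst, Fröhlich and Behr [10] analyze competition among correlated inactive features at a stump. Behr et al. [8] recover Boolean threshold interactions, which have marginal effects, from path frequencies. These works do not give a high-dimensional selection threshold for TREEWEIGHT.

For pure interactions, the known theory of greedy trees is mostly negative. Following a heuristic of Syrgkanis and Zampetakis [11], Tan, Klusowski and Balasubramanian [12] proved that regression forests on our design need exponentially many samples to reach small $L^2$ risk on such functions. Our results show that ranking needs only polynomially many. Our comparison of a tree with one that lacks a feature is related to their coupling argument. The chain cost below is in the spirit of the leap complexity of Abbe, Boix-Adserà and Misiakiewicz [15], though it adds costs along a path rather than taking a maximum. Simulation studies of importance under pure interactions include [13, 14].

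## 3 Selection consistency

We observe $n$ i.i.d. rows $(x_i,y_i)\in\{\pm1\}^p\times\{\pm1\}$. Write $X_k$ for the $k$th column. A *cell* of depth $d$ is a subcube obtained by fixing $d$ coordinates. Its *rows* are the indices $i$ with $x_i$ in the cell.

**The TREEWEIGHT algorithm.** Each tree [1] draws $m=bn$ rows with replacement; the standard bootstrap has $b=1$. Let $\xi_i$ be the multiplicity of row $i$, and let $N_t=\sum_{x_i\in t}\xi_i$. With $\xi$-weighted means $\bar y,\bar x_k$ over $t$, the *gain* of splitting $t$ on $k$ is

$$\Delta(t,k)=\frac{\big(\sum_{x_i\in t}\xi_i(y_i-\bar y)x_{ik}\big)^2}{mN_t(1-\bar x_k^2)},\tag{1}$$

or zero if a child has no sampled row. This is the size-weighted reduction in variance, which is proportional to the Gini reduction. The gains at and below $t$ sum to at most $N_t/m$.

A node is indexed by its *address* $e$, the word of signs leading to it. Each address receives an independent uniform set $M_e$ of $q$ candidate features (so $q$ is mtry), and independent uniform marks, one per feature. The node is split on the candidate with the largest gain, if that gain is positive. Marks break ties. The *seed* $\omega$ consists of $\xi$, the candidate sets and the marks.

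The importance of $j$ in the infinite forest of depth $D$ is

$$I_j^D=\mathbb E_\omega\sum_{t\text{ split on }j,\ \operatorname{depth}(t)<D}\Delta(t,j),$$

where $\mathbb E_\omega$ and $\mathbb P_\omega$ hold the data fixed. Fully grown trees give $I_j=I_j^\infty$.

**The models.**

**Model 1** (Sparse model). *The vector $x$ is uniform and $\mathbb E[y\mid x]=f(x_S)$. The size $s=|S|\ge1$ and the function $f$ are fixed, $|f|<1$, and $f$ depends on every coordinate in $S$.*

**Model 2** (Pure pairwise interactions). *Model 1 holds, $\mathbb E[yx_j]=0$ for all $j$, and each $j\in S$ has a partner $k\ne j$ with $\mathbb E[yx_jx_k]\ne0$. Higher-order terms are arbitrary.*

Features in $S$ are *active*, and the others are *null*. Throughout, $b>0$ is fixed, $p\to\infty$, and

$$n=p^{\nu+o(1)},\qquad q=p^{\theta+o(1)}\le p/2,\qquad \nu>0,\quad 0<\theta\le1.\tag{2}$$

We write w.h.p. for "with probability tending to one". TREEWEIGHT *succeeds* if w.h.p. every active feature outranks every null feature. It *fails* if w.h.p. some null feature outranks an active one.

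**Two exponents.** Let $k$ be a feature not fixed by $t$. The split $(t,k)$ is *informative* if $\mathbb E[yx_k\mid x\in t]\ne0$, and *blind* otherwise. All null splits are blind.

A *chain for $j$* is a sequence of active splits $(c_1,k_1),\dots,(c_r,k_r)$. Here $c_1$ is the whole cube, $c_{l+1}$ is a child of the $l$th split, $k_r=j$, and the last split is informative. A chain exists for every $j\in S$, since one can first fix all other active features. Define

$$\kappa_j=\min_{\text{chains for }j}\big\{\#\text{blind splits}+(1-\theta)\,\#\text{informative splits}\big\},\qquad \kappa=\max_{j\in S}\kappa_j.$$

The noise exponent $\beta$ depends only on the tuning parameters:

$$a=\frac b{1+b},\qquad \gamma=\frac{(\sqrt\theta-\sqrt a)_+^2}{1-a},\qquad \beta=1-\theta+\gamma.$$

Since $\gamma\le\theta(1-\sqrt a)/(1+\sqrt a)$, we have $\beta<1$ and $\gamma<(1-a)/a$.

### 3.1 Forests of Limited Depth

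**Theorem 1.** *Assume Model 1 and (2). Let $D/\log\log p\to\infty$ and $2^D\le p^\zeta$ for a fixed $\zeta<\min(\nu,1-\beta)$. Set*

$$\nu^*=\kappa-\beta.$$

*Then TREEWEIGHT at depth $D$ succeeds if $\nu>\nu^*$ and fails if $\nu<\nu^*$.*

For $f=\lambda x_1\cdots x_s$, every chain has $s-1$ blind splits and one informative split. This gives the following.

**Corollary 1.** *Under the conditions of Theorem 1, $f=\lambda x_1\cdots x_s$ has $\nu^*=s-1-\gamma$. For $b=1$, this equals $s-1$ when $q=\sqrt p$ and $s-4+2\sqrt2$ when $q=p/3$.*

When $q\asymp p$, smaller bootstrap samples lower this exponent toward $s-2$.

The choice of $q$ also matters for hierarchical models. Take $f=\lambda(x_1+x_1x_2+\dots+x_1\cdots x_s)$ and $b=1$. With $q=p/3$, every $\nu>0$ suffices. With $q=\sqrt p$, the threshold is $\nu^*=(s-1)/2$.

### 3.2 Fully Grown Forests

**Theorem 2.** *Assume (2) with $q\asymp p$, and grow the trees without a depth limit.*

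*(a) Under Model 1, w.h.p.*
$$\max_{j\notin S}I_j\le\frac{1+o(1)}p+\frac{p^{-\gamma+o(1)}}n.$$

*(b) Under Model 2, TREEWEIGHT succeeds if $\nu>1-\gamma$ and fails if $\nu<1-\gamma$. For $b=1$, this threshold is $2\sqrt2-2$.*

The success statements of both theorems also hold with $N\ge p^{\kappa+\epsilon}$ trees, for any fixed $\epsilon>0$. Single-tree scores lie in $[0,1]$, so Bernstein's inequality puts all $p$ averages within a factor 2 of their limits, up to $O(\log p/N)$. The proofs give active scores of at least $p^{-\kappa-o(1)}$ and a diverging ratio of active to null scores.

### 3.3 Proof of Theorem 1

The lemmas are proved in the Appendix.

**Conventions.** Let $\ell=\log p$. Positive constants $c,C$ do not depend on $p$. A quantity is *negligible* if it is $O(p^{-K})$ for every $K$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability, jointly over data and seeds. By Markov's inequality, such complements can be discarded inside $\mathbb E_\omega$.

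Fix a small $\delta\in(0,\nu)$ and set

$$\varepsilon=p^{-\delta/4},\quad \eta=\frac{1-a}{2(1+a)},\quad d_0=\Big\lceil\frac{10}\eta\log_2\ell\Big\rceil,\quad d_1=\lfloor\log_2(np^{-\delta})\rfloor.$$

A cell is *large* if its depth is at most $d_1$.

**Standardized scores.** For a cell $t$ of depth $d$, let $n_t=n2^{-d}$, $\mu_t=\mathbb E[y\mid x\in t]$ and $v_t=1-\mu_t^2\ge c$. Define vectors in $\mathbb R^n$ by

$$g_t(i)=\frac{(y_i-\mu_t)1\{x_i\in t\}}{\sqrt{n_tv_t}},\qquad w_t(i)=\frac{\xi_i-b}{\sqrt b}g_t(i),\qquad u_t(i)=\frac{\xi_i\,g_t(i)}{\sqrt{b+b^2}}.$$

Then $u_t=\sqrt a\,g_t+\sqrt{1-a}\,w_t$. Put $z(t,k)=\langle u_t,X_k\rangle$. Primed vectors use an independent seed $\omega'$ on the same data.

**Lemma 1.** *W.o.p. the following hold for all large cells $t,t'$.*

*(a) We have $\max_i\xi_i\le\ell$ and $N_t\le2bn_t$, and $t$ has at most $2n_t$ rows. The vectors $g_t,w_t,u_t$ have Euclidean norm $1+O(\varepsilon)$ and entries at most $\varepsilon$ in absolute value. Both $\langle g_t,w_t\rangle$ and $\langle w_t,w'_{t'}\rangle$ are $O(\varepsilon)$.*

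*(b) If $t'$ fixes $h$ coordinates not fixed by $t$, then $\sum_{x_i\in t'}u_t(i)^2\le C2^{-h}+\varepsilon$.*

*(c) A blind split has $|z(t,k)|\le\ell^2$ and $m\Delta(t,k)=(1+b)v_tz(t,k)^2+O(\varepsilon)$. An informative split at depth $d$ has $\Delta(t,k)\ge c2^{-d}$.*

Let $\bar\Phi$ be the standard normal tail. We use the Cramér–Feller theorem [16] in the following form. If independent centered variables $V_i$ are bounded by $p^{-c}$ and have total variance $1+O(p^{-c})$, then

$$\mathbb P\Big(\sum_iV_i\ge r\Big)=(1+o(1))\bar\Phi(r)\quad\text{uniformly in }0\le r\le\ell.\tag{3}$$

We apply (3) and Hoeffding's inequality conditionally on coefficient vectors, always on the event that those vectors satisfy Lemma 1(a).

Define $\tau_-<\tau$ by $q\bar\Phi(\tau_-)=\ell^3$ and $q\bar\Phi(\tau)=\ell^{-1/2}$. Both have square $(2\theta+o(1))\ell$. Shifting either by $O(1/\ell)$ changes its tail by a factor $1+o(1)$.

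**Deleting features.** Let $T$ be the tree. For $|J|\le s+2$, let $T^{-J}$ use the same seed with $J$ removed from every candidate set. Let $\mathcal F_0$ be generated by the labels, the null columns and the seeds. We use two facts.

- **(D)** If the path to a node of $T^{-J}$ avoids $k$, then $T^{-(J\cup\{k\})}$ has the same cell at that address.
- **(B)** Let $t$ fix a given set of active features, and let it be determined by $\mathcal F_0$ and their columns. If $k$ is active and $(t,k)$ is blind, then, given this information, the entries of $X_k$ on the rows of $t$ are independent uniform signs.

Fact (D) follows by induction along the path. Fact (B) holds because uncorrelated binary variables are independent.

**Lemma 2.** *W.o.p., in every $T^{-J}$, all large nodes are split, and every blind split among them has $|z|\ge\tau_-$.*

On the negligible event that a large node is missing, we set its vectors to zero. The next lemma says that two trees grown on the same data cannot follow nearly the same path.

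**Lemma 3.** *W.o.p. the following holds for all $J$ and all $d_0\le d\le d_1$. If $t,t'$ are depth-$d$ nodes of $T^{-J}(\omega)$ and $T^{-J}(\omega')$, then $t'$ fixes at least $\eta d$ coordinates not fixed by $t$. Hence $\sum_{x_i\in t'}u_t(i)^2\le C\ell^{-10}$.*

**Lemma 4.** *Let $j$ be null, and let $u(\omega)$ be a vector that does not depend on $X_j$. Suppose that w.o.p. $\|u(\omega)\|_2\le1+o(1)$ and $|\langle u(\omega),u(\omega')\rangle|\le o(1)$. For $0\le r\le C\sqrt\ell$ and each fixed $\epsilon>0$, w.o.p.*
$$\mathbb P_\omega(|\langle u,X_j\rangle|\ge r)\le p^\epsilon e^{-r^2/2}.$$

**The largest null importance.**

**Proposition 1.** *For $1\le D\le d_1$, w.h.p.*
$$\frac{p^{-\beta-o(1)}}n\le\max_{j\notin S}I_j^D\le\frac{p^{o(1)}}n\Big(p^{-\beta}+\frac{2^D}p\Big).$$

*Proof of the upper bound.* Let $t$ be the node of $T^{-j}$ at $e$. It depends on neither $X_j$ nor $M_e$. Put $\pi_{e,j}=\mathbb P_\omega(|z(t,j)|\ge\tau_-)$. By (D) and Lemmas 1 and 2, up to a negligible error,

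$$I_j^D\le\frac{C\ell^4}n\,\frac qp\sum_{|e|<D}\pi_{e,j}.\tag{4}$$

For $|e|\ge d_0$, Lemma 3 and Cauchy–Schwarz let us apply Lemma 4 to $u_t$. Thus $\pi_{e,j}\le p^{o(1)}/q$ for all such $e$ and all null $j$.

Only $p^{o(1)}$ addresses remain, and it suffices to show $\pi_{e,j}\le p^{-\gamma+o(1)}$ for them. This is trivial if $\theta\le a$. Otherwise define $r_1,r_2$ by

$$p\bar\Phi(r_1)=\ell,\qquad \sqrt a\,r_1+\sqrt{1-a}\,r_2=\tau_-.$$

Then $r_1^2=(2+o(1))\ell$ and $r_2^2=(2\gamma+o(1))\ell$. Write $Z=\langle g_t,X_j\rangle$ and $W=\langle w_t,X_j\rangle$. Lemma 4 applied to $w_t$ gives $\mathbb P_\omega(|W|\ge r_2)\le p^{-\gamma+o(1)}$.

If $z(t,j)\ge\tau_-$ and $W<r_2$, then $\sqrt a(Z-r_1)\ge\sqrt{1-a}(r_2-W)>0$. Since $r_2\le r_1\sqrt{(1-a)/a}$, this implies

$$r_1Z+r_2W\ge r_1^2+r_2^2.$$

By Hoeffding's inequality in $X_j$, this event has unconditional probability at most $p^{-1-\gamma+o(1)}$. Markov's inequality and a union bound over $(e,j)$ show that w.h.p. its $\mathbb P_\omega$-probability is at most $p^{-\gamma+o(1)}$ for every pair. The lower tail is symmetric. Now apply (4).

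*Proof of the lower bound.* Let $t$ be the root, and define $r_1$ as above. By (3), w.h.p. some null column has $Z=\langle g_t,X_j\rangle\ge r_1$. Take the first such $j$. W.o.p. $Z\le\ell$.

Given the data, $z(t,j)$ is a sum over $m$ independent draws, with mean $\sqrt aZ$ and variance $(1-a)(1+O(\varepsilon))$. Let $A$ be the event that $j$ is a root candidate, no active feature is one, and $z(t,j)\ge\tau$. By (3),

$$\mathbb P_\omega(A)\ge c\,\frac qp\,\bar\Phi\Big(\frac{(\tau-\sqrt a\,r_1)_+}{\sqrt{1-a}}\Big)=p^{-\beta-o(1)}.$$

Given $(y,j,X_j,\omega)$, each other null column is uniform, possibly conditioned on an event of probability $1-o(1)$. So some other null candidate has $|z|\ge\tau-1/\ell$ with probability at most $3q\bar\Phi(\tau)=o(1)$.

Since $\mathbb P_\omega(A)$ depends only on $(y,j,X_j)$, Markov's inequality shows that w.h.p. such a rival occurs on at most half of $A$. On the rest, Lemma 1(c) shows that $j$ wins the root and gains at least $c/n$. ∎

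**The active importances.** Fix a chain for $j$ with $r$ splits, of which $B$ are blind. Let $t$ be the node of $T^{-S}$ at $e$. Put $t_l=t\cap c_l$, and let $e_l$ extend $e$ by the first $l-1$ signs of the chain. Define three events:

- $H_e$: $M_{e_l}\cap S=\{k_l\}$ for every $l$.
- $A_e$: $z(t_l,k_l)\ge\tau$ at every blind step.
- $R_e$: at some blind step, a null $k\in M_{e_l}$ not fixed by $t$ has $|z(t_l,k)|\ge\tau-1/\ell$.

Suppose $|e|\le d_1-s$, the event $H_e\cap A_e\setminus R_e$ occurs, and $T$ also has the cell $t$ at $e$. By Lemma 1(c), $T$ then follows the chain, and $j$ gains at least $c2^{-|e|}$ at $e_r$.

**Lemma 5.** *Let $G\subset H_e$ depend only on the candidate sets, with $\mathbb P(G)\ge p^{-C}$. Uniformly over $d_0\le|e|\le d_1-s$,*
$$\frac{\mathbb P_\omega(G\cap A_e\setminus R_e)}{\mathbb P(G)\,\bar\Phi(\tau)^B}\longrightarrow1\quad\text{in }L^1.$$

**Proposition 2.** *For $j\in S$ and $d_0+s\le D\le d_1$, w.h.p.*
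$$p^{-\kappa_j-o(1)}\le I_j^D\le p^{o(1)}\Big(p^{-\kappa_j}+\frac{2^D}{np}\Big).$$

*Proof.* For the lower bound, take a cheapest chain and one address with $|e|=d_0$. Let $G$ require $H_e$ and the absence of active candidates at all ancestors of $e$. On $G$, the trees $T$ and $T^{-S}$ agree along the path to $e$. Since $q\le p/2$,

$$\mathbb P(G)\bar\Phi(\tau)^B\ge c^{d_0+r}(q/p)^r\bar\Phi(\tau)^B=p^{-\kappa_j-o(1)}.$$

Apply Lemma 5.

For the upper bound, fix an address of length $d<D$ at which $j$ is to be split. Also fix the positions and names of the active splits on its path, including this last one. There are $p^{o(1)}$ such patterns.

Consider the auxiliary path that makes the prescribed active splits and otherwise uses the best null candidate. If $T$ realizes the pattern, its path equals this one. Each of the $r$ prescribed features must then be a candidate, and each of the $B$ blind ones must have $|z|\ge\tau_-$.

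Starting from $\mathcal F_0$, reveal the prescribed columns in order along the auxiliary path. By (B) and Hoeffding's inequality, the pattern has probability at most

$$(q/p)^r\,p^{-\theta B+o(1)}=p^{-B-(1-\theta)(r-B)+o(1)}.$$

If the last split is informative, this is at most $p^{-\kappa_j+o(1)}$, and the gain is at most $C2^{-d}$. If it is blind, the probability is at most $p^{-1+o(1)}$, and the gain is at most $C\ell^4/n$. Sum over patterns and addresses, and apply Markov's inequality. ∎

**Conclusion.** Choose $\delta<\nu-\zeta$, so that $d_0+s\le D\le d_1$. Since $\zeta<1-\beta$, Proposition 1 shows that the largest null importance is $p^{-\beta-\nu+o(1)}$. If $\nu>\kappa-\beta$, Proposition 2 puts every active importance above this level. If $\nu<\kappa-\beta$, it puts a feature with $\kappa_j=\kappa$ below it. ∎

### 3.4 Proof of Theorem 2

Now $q\asymp p$, so $\theta=1$ and $\beta=\gamma$. Take $\delta<\min(\eta\nu,1)/10$. By Lemma 1, a depth-$d_1$ node has at most $4p^\delta$ rows. Its subtree therefore has at most $8p^\delta$ nodes and total gain at most $Cp^\delta/n$.

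A *fresh feature* is an independent uniform column with independent marks. It *wins* at a node if it beats all available candidates there.

**Lemma 6.** *(a) W.o.p., at every node of every $T^{-J}$, a fresh feature has conditional probability at most $p^{2\delta-1}$ of winning.*

*(b) For each fixed $\epsilon>0$, w.o.p. every depth-$d_1$ node of $T^{-J}(\omega)$ shares at most $\epsilon\ell$ rows with every depth-$d_1$ node of $T^{-J}(\omega')$.*

**Exchanging two null features.** For distinct null $j,k$, delete $k$ at all depths and delete $j$ at depths less than $d_1$. Let $h_e^{jk}$ be the gain of $j$ in the subtree at $e$, where $|e|=d_1$. Put $F_{jk}=\mathbb E_\omega\sum_eh_e^{jk}$.

**Lemma 7.** *W.o.p., $h_e^{jk}\le C\ell^6/n$ and $|F_{jk}-F_{kj}|\le2p^{-1-\delta/2}$ for all $e,j,k$.*

**Proof of (a).** Fix a null $j$. Sums over $k$ range over the other null features. A split of $T$ on $j$ at depth at least $d_1$ has $O(p^\delta)$ ancestors, none split on $j$. It also occurs in the tree defining $F_{jk}$, unless an ancestor uses $k$. Up to a negligible error, this gives

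$$(1-o(1))\,p\,(I_j-I_j^{d_1})\le\sum_kF_{jk}\le\sum_kF_{kj}+o(1).\tag{5}$$

If the path to $e$ in $T^{-j}$ avoids $k$, then $h_e^{kj}$ is the gain of $k$ in the subtree of $T^{-j}$ at $e$. These terms sum, over all $(k,e)$, to at most 1. There are at most $d_12^{d_1}$ other pairs, and by Lemma 7 they contribute $O(\ell^7p^{-\delta})$.

Thus the right side of (5) is at most $1+o(1)$, simultaneously for all null $j$. Proposition 1 with $D=d_1$ bounds $I_j^{d_1}$ by $p^{o(1)}(p^{-\gamma}/n+p^{-1-\delta})$. This proves (a).

**Success in (b).** Let $j\in S$ have partner $k$. Use the chain that splits on $k$ and then on $j$, so $B=1$. For $d_0\le|e|\le d_1-s$, let $t$ be the node of $T^{-S}$ at $e$.

Let $E_e$ be the event that $|z(t',k')|\ge\tau_-$ for some proper ancestor $t'$ of $t$ and some $k'\in S$. Under Model 2 all these splits are blind. Hence, outside $E_e$, Lemma 2 shows that $T$ also has $t$ at $e$.

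Given $\mathcal F_0$, each of $z(t,k)\pm z(t',k')$ is a sum of independent centered terms, bounded by $|u_t(i)|+|u_{t'}(i)|$. On the rows of $t$ we have $|u_{t'}(i)|\le|u_t(i)|/\sqrt2$. So the squares of these bounds sum to at most $2+\sqrt2+o(1)$. Hoeffding's inequality and a union bound give

$$\mathbb P(A_e\cap E_e)\le p^{-4/(2+\sqrt2)+o(1)}=o(\bar\Phi(\tau)).$$

Since $\mathbb P(H_e)\ge c$, Lemma 5 with $G=H_e$ remains true after removing $E_e$. Different addresses give different splits on $j$. Summing and using the $L^1$ convergence, w.h.p.

$$I_j\ge c\sum_{d_0\le|e|\le d_1-s}2^{-|e|}\,\bar\Phi(\tau)\ge\frac{c\sqrt\ell}p.$$

If $\nu>1-\gamma$, part (a) bounds every null importance by $2/p$.

**Failure in (b).** The first active split on any path occurs at a node $t$ of $T^{-S}$. All gains at and below it total at most $N_t/m$. Under Model 2, each active feature, taken alone, is fresh relative to $T^{-S}$. Lemma 6(a) gives, up to a negligible error,

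$$\mathbb E\sum_{j\in S}I_j\le sp^{2\delta-1}\,\mathbb E\sum_{t\in T^{-S}}\frac{N_t}m\le Cp^{3\delta-1}.$$

If $\nu<1-\gamma$, choose $3\delta<1-\gamma-\nu$. By Markov's inequality, the active importances are then below the null importance $p^{-\gamma-\nu-o(1)}$ supplied by Proposition 1. ∎

## 4 Discussion

On uniform binary designs, a depth-limited forest identifies the support of every fixed noisy sparse model from polynomially many samples. The exponent is a cost $\kappa$, determined by the model and mtry, minus a term $\beta$, determined by mtry and the bootstrap rate.

These thresholds describe the algorithm rather than the statistical problem, for which exhaustive search needs only $O(\log p)$ samples. They also ignore factors $p^{o(1)}$, which can matter at moderate $p$.

We have not treated growing $s$, continuous features or dependent features. For fully grown trees, the threshold is proved only under Model 2 with $q\asymp p$. When $\kappa>1$, the signal $p^{-\kappa}$ is smaller than the null bound $1/p$ of Theorem 2(a), so a finer analysis would be needed.

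## Appendix: Proofs of the Lemmas

**Poissonization.** The vector $\xi$ is an i.i.d. Poisson$(b)$ vector conditioned on having sum $m$, an event of probability at least $c/\sqrt m$. A w.o.p. statement may therefore be proved with independent Poisson weights. Their maximum is at most $\ell$ w.o.p., and truncating them at $\ell$ changes each fixed moment negligibly. We use truncated Poisson weights for Lemmas 1 and 3.

**Proof of Lemma 1.** There are $\exp(O(\ell^2))$ choices of $(t,t',k)$. For each choice, every relevant statistic is a sum of independent row contributions. Bernstein's inequality gives the following, with failure probability $\exp(-c\ell^4)$.

- The sums over $t$ of $1$, $\xi_i$, $\xi_iy_i$, $\xi_ix_{ik}$ and $\xi_iy_ix_{ik}$ are within $\ell^2\sqrt{n_t}$ of their means.
- The squared norms, inner products and restricted sums in (a) and (b) are within $\ell^2p^{-\delta/2}$ of their means.
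- For a blind split, $|z|\le\ell^2$.

Up to negligible errors, the squared norms have mean 1 and the inner products have mean 0. The sum in (b) has mean at most $C2^{-h}$. All entries are $O(\ell p^{-\delta/2})$. This proves (a) and (b).

For a blind split, the sum in the numerator of (1) is $z\sqrt{(b+b^2)n_tv_t}+O(\ell^4)$. Also $N_t(1-\bar x_k^2)=bn_t(1+O(\ell^2/\sqrt{n_t}))$. This gives the formula in (c). For an informative split, that sum is $(1+o(1))bn_t\,\mathbb E[yx_k\mid x\in t]$. The conditional expectation takes finitely many nonzero values, so $\Delta\ge c2^{-d}$. ∎

**Proof of Lemma 2.** Fix a large cell and an address of the same depth. Condition on $y$, $\omega$ and the columns defining the cell. At least $q/2$ null candidates remain, with independent uniform columns. By (3), the number with $|z|\ge\tau_-+1/\ell$ is binomial with mean at least $\ell^3/2$. It exceeds $s+2$ except with probability $\exp(-c\ell^3)$.

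Take a union bound over cells and addresses. One such candidate survives the deletion of any $J$, and Lemma 1(c) gives the claim. ∎

**Proof of Lemma 3.** Consider pairs of signed paths of length $d$ in which the second uses fewer than $\eta d$ new features. There are at most $(8d)^dp^{(1+\eta)d}=p^{(1+\eta+o(1))d}$ pairs.

Fix one, and select $d-s$ null splits from each path. Let $R=2(d-s)$. If the pair is realized, all $R$ features must be candidates, which has probability $(q/p)^R$. They must also all have $|z|\ge\tau_-$, an event independent of the candidate sets.

Fix the signs of these $R$ scores. Their signed sum is

$$\sum_i\frac{\xi_iV_i+\xi_i'V_i'}{\sqrt{b+b^2}},\qquad V_i=\sum_l\pm g_{t_l}(i)x_{ik_l},$$

with $V_i'$ defined from the second path. The terms of $V_i$ are centered and have variance $1/n$. They are orthogonal, since the later of any two contains an independent null sign. So $\mathbb EV_i^2=\mathbb EV_i'^2=R/(2n)$, and by Cauchy–Schwarz the signed sum has variance at most $R(1+a)$.

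Its summands are $O(R\ell p^{-\delta/2})$. By Bernstein's inequality, it reaches $R\tau_-$ with probability at most $p^{-R(\theta-o(1))/(1+a)}$. Including the candidate factor and the $2^R$ signs, the pair has probability at most

$$p^{-(2/(1+a)-o(1))d}=p^{-(1+2\eta-o(1))d}.$$

The union bound $\sum_{d\ge d_0}p^{-(\eta-o(1))d}$ is negligible. The last assertion follows from Lemma 1(b). ∎

**Proof of Lemma 4.** Let $\pi$ be the probability in the statement. Fix an integer $R$ and take $R$ independent seeds. W.o.p. every signed sum of their vectors has squared norm at most $R(1+o(1))$. Hoeffding's inequality in $X_j$ gives

$$\mathbb E\pi^R\le2^R\exp\big(-(1-o(1))Rr^2/2\big)+\text{negligible}.$$

Hence $\mathbb P(\pi>p^\epsilon e^{-r^2/2})\le p^{-R\epsilon+o(1)}$, and $R$ is arbitrary. ∎

**Proof of Lemma 5.** Reveal the columns of the chain in order. By (B) and (3), w.o.p.

$$\mathbb P(A_e\mid\mathcal F_0)=(1+o(1))\bar\Phi(\tau)^B.\tag{6}$$

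The same holds with the threshold lowered to $\tau-2/\ell$.

For the second moment, let $t',A_e'$ correspond to an independent seed. Let $Q$ be the set of rows shared by $t$ and $t'$, which is $\mathcal F_0$-measurable. Since $|f|<1$ and $r\le s$, we have $|u_{t_l}(i)|\le C|u_t(i)|$. By Lemma 3, (B) and Hoeffding's inequality, w.o.p. the rows in $Q$ contribute at most $1/\ell$ in absolute value to each blind score of either copy.

Remove these contributions. The two remaining lists of scores use disjoint rows, so they are independent given $\mathcal F_0$. On $A_e\cap A_e'$, all remaining scores are at least $\tau-1/\ell$. For each copy, this in turn implies that its full scores are at least $\tau-2/\ell$. Therefore, w.o.p.,

$$\mathbb P(A_e\cap A_e'\mid\mathcal F_0)\le(1+o(1))\bar\Phi(\tau)^{2B}.$$

The two copies of $G$ are independent. So $\mathbb P_\omega(G\cap A_e)/(\mathbb P(G)\bar\Phi(\tau)^B)\to1$ in $L^2$.

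It remains to remove $R_e$. If $k$ is a rival, then by (D), $t$ is also the node of $T^{-(S\cup\{k\})}$ at $e$. Computed in that tree, $A_e$ still satisfies (6), and both $A_e$ and the vectors $u_{t_l}$ are independent of $X_k$. Applying (3) to $X_k$ gives

$$\mathbb P(G\cap A_e\cap R_e)\le3\bar\Phi(\tau)^{B+1}\sum_{l,k}\mathbb P(G,\ k\in M_{e_l})+\text{negligible}.$$

The sum is at most $rq\,\mathbb P(G)$, and $q\bar\Phi(\tau)\to0$. ∎

**Proof of Lemma 6.** (a) The rows of a node are either all rows of a large cell $t$, or a subset of the rows of a depth-$d_1$ cell $t$. Fix $t$, and condition on $y$, $\xi$, the candidate sets and the columns defining $t$. There are $\exp(O(p^\delta))$ relevant choices of row set and address.

For each choice, at least $q/2$ null candidates lie outside $J$ and are not fixed by $t$. Their (gain, mark) pairs are i.i.d., with the same atomless law as that of a fresh feature. The probability that none lies in the top $p^{2\delta-1}$ fraction of this law is at most $\exp(-cp^{2\delta})$. A union bound, also over $t$ and $J$, proves (a).

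(b) By Lemma 3, we need only consider pairs of paths using $h$ distinct null features, where $(1+\eta)d_1-s\le h\le2d_1$. There are at most $p^{(1+o(1))h}$ such signed pairs. Fix one, and fix a set $Q$ of $L=\lceil\epsilon\ell\rceil$ rows.

Reveal the labels, the seeds and the active columns. Then reveal the null columns of the first path in order, followed by the new null columns of the second. When a column is revealed, the rows of the cell it splits are already known.

If both paths are realized and both nodes contain $Q$, each revealed column takes a prescribed sign on $Q$ and has $|z|\ge\tau_-$. The rows in $Q$ contribute at most $L\varepsilon=o(1)$ to $z$. So each column meets these requirements with conditional probability at most $2^{-L}p^{-1+o(1)}$.

The union bound is $\sum_hp^{o(h)}(n2^{-h})^L$. Since $n2^{-h}\le Cn^{-\eta}p^{2\delta}\le p^{-\eta\nu/2}$, this is at most $\exp(-c\epsilon\ell^2)$. ∎

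**Proof of Lemma 7.** Every node contributing to $h_e^{jk}$ is a node of $T^{-\{j,k\}}$, relative to which $j$ is fresh.

*The pointwise bound.* Contributing nodes have disjoint rows, since a feature is used at most once on a path. Wins on disjoint rows are conditionally independent. By Lemma 6(a), the probability of at least $\ell$ contributing nodes is at most $(8p^{3\delta-1})^\ell$, which is negligible.

A node with $N_t\le\ell^5$ has gain at most $\ell^5/m$. At any other node, $\sum\xi_i^2\le\ell N_t$. Hoeffding's inequality then shows that w.o.p. both $|\sum\xi_ix_{ij}|$ and $|\sum\xi_i(y_i-\bar y)x_{ij}|$ are at most $2\ell^{3/2}\sqrt{N_t}$. By (1), the gain is $O(\ell^3/m)$. Thus $h_e^{jk}\le C\ell^6/n$.

*The exchange bound.* Condition on all data except $X_j$ and $X_k$. The seed distribution is invariant under swapping $j$ and $k$. So there is a single function $\Psi$ with $F_{jk}=\Psi(X_j)$ and $F_{kj}=\Psi(X_k)$. It suffices to show that $\Psi(X)$ concentrates for a uniform column $X$.

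Choose $e$ uniformly among addresses of length $d_1$. Let $Y$ be $2^{d_1}h_e^{jk}$, averaged over the marks of $j$, so that $\Psi=\mathbb E_{\omega,e}Y$. Given $(\omega,e)$, the variable $Y$ depends on $X$ only through the rows of one depth-$d_1$ node of $T^{-\{j,k\}}$. We always have $0\le Y\le n$. By Lemma 6(a), w.o.p.

$$\mathbb E_XY\le2^{d_1}\cdot8p^\delta\cdot p^{2\delta-1}\cdot Cp^\delta/n\le Cp^{3\delta-1}.$$

Fix an even $R$ and take $R$ independent pairs $(\omega_l,e_l)$. Then

$$\mathbb E(\Psi-\mathbb E_X\Psi)^R=\mathbb E\,\mathbb E_X\prod_{l=1}^R(Y_l-\mathbb E_XY_l).$$

Join two indices if their nodes share a row. The inner expectation vanishes if some index is isolated. Otherwise the graph contains a spanning forest with at least $R/2$ edges.

Given the seeds and a prescribed forest, expose the addresses outward from its roots. The depth-$d_1$ nodes of each tree partition the rows, so each edge has conditional probability at most $4p^\delta2^{-d_1}\le8p^{2\delta}/n$. Hence no index is isolated with probability $O((p^{2\delta}/n)^{R/2})$.

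By Lemma 6(b), each node shares at most $R\epsilon\ell$ rows with the others. Conditioning on $X$ at all shared rows makes the $Y_l$ independent. It multiplies each of their means by at most $2^{R\epsilon\ell}$. So the inner expectation is at most $2^{R^2\epsilon\ell}(Cp^{3\delta-1})^R$ in absolute value. Since $\epsilon$ is arbitrary and $\delta<\nu/10$,

$$\mathbb E(\Psi-\mathbb E_X\Psi)^R\le p^{o(1)}\big(p^{4\delta-1}n^{-1/2}\big)^R\le p^{-R(1+\delta)+o(1)}.$$

As $R$ is arbitrary, Markov's inequality gives $|\Psi-\mathbb E_X\Psi|\le p^{-1-\delta/2}$ w.o.p. A union bound over $j,k$ finishes the proof. ∎
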